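\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}

\begin{document}

\title{Recovering Pareto optimal points via utility functions:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lampariello, Sagratella, Sasso and Shikhman that (weak) Pareto optimal points of a convex multi-objective problem can be recovered by maximizing a Cobb-Douglas, Leontief, or CES utility function. The weights are read off from an unweighted Nash product whose disagreement point moves towards the point to be recovered. A single inequality then settles all three families, for all exponents and including boundary points. No separation, duality, or weighted sum theorem is used, and the Slater condition can be dropped. Three clauses of the original statement, which require strictly positive Cobb-Douglas or CES weights, are false. We give a counterexample and prove corrected versions by the same construction. We also include a short proof of the accompanying convergence theorem without its Lipschitz assumptions.
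\end{abstract}

\section{Introduction}

A scalarization of a multi-objective problem is expected to do two things: its solutions should be (weak) Pareto optimal, and every such point should be a solution for some choice of the parameters. The first property usually follows from monotonicity alone. The second requires parameters to be constructed. For weighted sums of convex objectives, this is done by separating two convex sets, see e.g.\ \cite{ehrgott}. Lampariello, Sagratella, Sasso and Shikhman \cite{lsss} study a scalarization motivated by bargaining, in which one maximizes the utility of the benefits gained over a disagreement point. Their central structural result, which we call the \emph{recovery theorem}, is the second property for Cobb-Douglas, Leontief, and CES utility functions \cite[Theorems 3.7, 3.13, 3.20, 3.21]{lsss}. All our references to \cite{lsss} concern the arXiv version of January 2024.

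In this paper, we prove the recovery theorem by one argument. The proof in \cite{lsss} has four branches. Three of them transform the objectives by a logarithm or a power, check that the new extended-valued problem inherits convexity and (weak) Pareto optimality, invoke the weighted sum theorem for it, and undo the transformation. The fourth treats the Leontief function. Our idea is to measure each benefit relative to its value at the point to be recovered. We show that a suitable arithmetic mean of these ratios never exceeds one. The three utility functions are then, in essence, smaller means of the same ratios. The tools are compactness, the derivative of a polynomial at zero, and the tangent lines of the logarithm and the power functions.

The results are arranged as follows. Section \ref{sec:framework} sets up the problem and proves the inequality for relative benefits, see Lemma \ref{lem:mean}. Section \ref{sec:classical} deduces the recovery theorem in the form of an equivalence, see Theorem \ref{th:main}. The four theorems of \cite{lsss} have eight clauses in total, and Theorem \ref{th:main} contains five of them. The other three cannot be proved, since Example \ref{ex:counter} refutes them. Theorem \ref{th:positive} shows what remains of them. Section \ref{sec:algo}, which is independent of the recovery theorem, treats the convergence result \cite[Theorem 4.4]{lsss}.

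Several ingredients have a history. Maximizers of Cobb-Douglas utility are the nonsymmetric Nash solutions of Kalai \cite{kalai}. Apart from \cite{lsss}, the closest work we know is by Che, Kim, Kojima and Ryan \cite[Corollary 2]{ckkr}. For Pareto optima with positive benefits, they obtain bargaining powers by multiplying supporting normals by the benefits. Our weights have this form, but we construct them directly instead of starting from a supporting hyperplane. The first-order inequality \eqref{eq:nash} goes back to Nash \cite{nash}. Obtaining multipliers as limits from auxiliary problems is the classical barrier and penalty idea \cite{fiacco,mcshane}, and a different economic proof of the supporting hyperplane theorem is due to Weitzman \cite{weitzman}. The Leontief weights are the usual ones from Chebyshev scalarization \cite{ehrgott}. The obstruction to positive weights is the familiar one of improper efficiency \cite{geoffrion}, see also \cite{zamani}, and Theorem \ref{th:positive}(ii) is a version of the theorem of Arrow, Barankin and Blackwell \cite{abb}. Section \ref{sec:algo} adapts the standard uniform ascent argument for Armijo steps \cite{polak}, so no new technique is claimed there. A related analysis for twice continuously differentiable convex objectives on open domains is given in \cite{sato}.

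In short, the paper contributes the following.
\begin{itemize}
\item One self-contained argument replaces the four proofs of the recovery theorem, as well as the weighted sum theorem behind them, under weaker hypotheses.
\item The clauses on positive Cobb-Douglas and CES weights are refuted and corrected.
\item The convergence theorem is obtained without Lipschitz constants or the descent lemma.
\end{itemize}

As for notation, $\R^m_+$ and $\R^m_{++}$ are the closed and the open positive orthant. The relations $\ge$ and $>$ between vectors are meant in every component.

\section{Scalarization via relative benefits}\label{sec:framework}

We work in the setting of \cite{lsss}. Let $K\subseteq\R^n$ be closed and convex, let $f_1,\dots,f_m:\R^n\to\R$ be convex, and consider
\begin{equation}\label{eq:mop}
\underset{x\in K}{\text{minimize}}\quad f(x)\triangleq(f_1(x),\dots,f_m(x))^\T .
\end{equation}
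For a disagreement point $a\in\R^m$, put
\[
y(x)\triangleq a-f(x),\qquad F\triangleq\{x\in K: y(x)\ge0\}.
\]
The \emph{benefits} $y_j$ are concave on $\R^n$, hence continuous. As in \cite{lsss}, the set $F$ is assumed to be nonempty and bounded, so it is compact.

\begin{definition}
A point $\widehat x\in K$ is \emph{weak Pareto optimal} for \eqref{eq:mop} if no $x\in K$ has $y(x)>y(\widehat x)$. It is \emph{Pareto optimal} if $x\in K$ and $y(x)\ge y(\widehat x)$ imply $y(x)=y(\widehat x)$. These points form the sets $W$ and $P\subseteq W$, respectively. A \emph{Slater point} is a point $\overline x\in K$ with $y(\overline x)>0$. The \emph{Slater condition} says that one exists.
\end{definition}

A utility function $u$ is finite and continuous on $\R^m_+$ and equals $-\infty$ elsewhere. The scalarized problem is
\begin{equation}\label{eq:scal}
\underset{x\in K}{\text{maximize}}\quad h(x)\triangleq u(y(x)).
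\end{equation}
Since $h$ is finite and continuous on $F$ and equals $-\infty$ on $K\setminus F$, solutions exist and lie in $F$.

\begin{definition}
The function $u$ is \emph{monotone} on a set if $u(v')\ge u(v)$ for all $v'\ge v$ in that set. It is \emph{weakly strictly monotone} there if $u(v')>u(v)$ whenever $v'>v$, and \emph{strictly monotone} if $u(v')>u(v)$ whenever $v'\ge v$ and $v'\ne v$.
\end{definition}

The passage from \eqref{eq:scal} to \eqref{eq:mop} is \cite[Theorem 2.10]{lsss}. It is immediate from the definitions, and we repeat the argument.

\begin{proposition}\label{prop:easy}
Suppose that $x^*$ is a solution of \eqref{eq:scal}. Weak strict monotonicity of $u$ on $\R^m_+$ implies $x^*\in W$. Strict monotonicity on $\R^m_+$ implies $x^*\in P$, and so does strict monotonicity on $\R^m_{++}$ if $x^*$ is a Slater point.
\end{proposition}

\begin{proof}
In each case $y(x^*)$ lies in the orthant in question, and so does every vector above it. A point $x\in K$ violating the conclusion would therefore have $h(x)>h(x^*)$.
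\end{proof}

The converse passage rests on the next lemma. Its proof moves the disagreement point from $a$ to $(1-t)a+tf(\widehat x)$ and lets $t$ tend to one.

\begin{lemma}\label{lem:mean}
Assume the Slater condition. Let $\widehat x\in W\cap F$, $\widehat y\triangleq y(\widehat x)$, and $J\triangleq\{j:\widehat y_j>0\}$. Then there are numbers $p_j\ge0$, $j\in J$, with sum one such that
\begin{equation}\label{eq:mean}
\sum_{j\in J}p_j\,\frac{y_j(x)}{\widehat y_j}\le1\qquad\text{for all }x\in F.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ and put $z(x)\triangleq y(x)-t\widehat y$. For a Slater point $\overline x$, concavity gives $z(t\widehat x+(1-t)\overline x)\ge(1-t)y(\overline x)>0$. Hence $\prod_{j=1}^m z_j$ attains its maximum over the compact set $\{x\in K:z(x)\ge0\}\subseteq F$ at a point $x^t$ with $c\triangleq z(x^t)>0$.

For $x\in K$ and small $s>0$ we have $z(x^t+s(x-x^t))\ge c+s(z(x)-c)>0$, and therefore $\prod_j\big(c_j+s(z_j(x)-c_j)\big)\le\prod_jc_j$. Taking the derivative at $s=0$ gives
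\begin{equation}\label{eq:nash}
\sum_{j=1}^m\frac{y_j(x)-t\widehat y_j}{c_j}\le m\qquad\text{for all }x\in K.
\end{equation}
As $\widehat x\in W$, some index $i$ satisfies $y_i(x^t)\le\widehat y_i$, that is, $0<c_i\le(1-t)\widehat y_i$. Thus $i\in J$ and $S\triangleq\sum_{j\in J}\widehat y_j/c_j\ge1/(1-t)$. The positive numbers $p^t_j\triangleq\widehat y_j/(Sc_j)$, $j\in J$, have sum one. For $x\in F$, we get from $y(x)\ge0$ and \eqref{eq:nash} that
\[
\sum_{j\in J}p_j^t\,\frac{y_j(x)}{\widehat y_j}\le\frac1S\sum_{j=1}^m\frac{y_j(x)}{c_j}\le t+\frac mS\le t+m(1-t).
\]
Any limit point $p$ of $p^t$ as $t\uparrow1$ satisfies \eqref{eq:mean}.
\end{proof}

\section{Classical utility functions}\label{sec:classical}

Let $\alpha\in\R^m_+\setminus\{0\}$ be a vector of weights, and fix $\kappa\in(0,1]$ and $\rho\le1$ with $\rho\ne0$. On $\R^m_+$, the Cobb-Douglas, CES, and Leontief utility functions are
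\[
u_{\rm CD}(v)\triangleq\prod_jv_j^{\alpha_j},\qquad
u_{\rm CES}(v)\triangleq\Big(\sum_j\alpha_jv_j^\rho\Big)^{\kappa/\rho},\qquad
u_{\rm MIN}(v)\triangleq\min_j\alpha_jv_j .
\]
Indices of weight zero are omitted throughout. For $\rho<0$ we read $0^\rho=\infty$ and $\infty^{\kappa/\rho}=0$. It is clear from the formulas that all three functions are monotone and weakly strictly monotone on $\R^m_+$.

In \cite{lsss}, zero weights are kept in the Leontief minimum. If there is such a weight, that function vanishes on $\R^m_+$ and every point of $F$ is a solution. Recovery under our convention therefore implies recovery under theirs.

\subsection{Nonnegative weights}

We can now prove the recovery theorem for the three families together.

\begin{theorem}\label{th:main}
Let $u$ be any one of $u_{\rm CD}$, $u_{\rm CES}$, $u_{\rm MIN}$. A point $\widehat x\in K$ solves \eqref{eq:scal} for some $\alpha\in\R^m_+\setminus\{0\}$ if and only if $\widehat x\in W\cap F$. If $\widehat x\in W$ is a Slater point, the weights of $u_{\rm MIN}$ can be chosen positive.
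\end{theorem}

\begin{proof}
Solutions lie in $F$, and in $W$ by Proposition \ref{prop:easy}. Conversely, let $\widehat x\in W\cap F$, and assume first the Slater condition. Take $\widehat y$, $J$, $p$ from Lemma \ref{lem:mean}. For $x\in F$ and $j\in J$, put $r_j\triangleq y_j(x)/\widehat y_j\ge0$. Set $\alpha_j=0$ for $j\notin J$, and choose the other weights by the first row of the following table. Then $h(\widehat x)>0$ and the second row holds.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|ccc}
 & u_{\rm CD} & u_{\rm CES} & u_{\rm MIN}\\ \hline
\alpha_j & p_j & p_j\,\widehat y_j^{\,-\rho} & 1/\widehat y_j\\
h(x)/h(\widehat x) & \ \prod_{j\in J} r_j^{p_j}\ & \ \big(\sum_{j\in J}p_jr_j^\rho\big)^{\kappa/\rho}\ & \ \min_{j\in J}r_j
\end{array}
\]
By \eqref{eq:mean}, $\sum_jp_jr_j\le1$, so $\min_jr_j\le1$. Averaging the tangent inequalities
\[
\log r\le r-1,\qquad \frac{r^\rho-1}{\rho}\le r-1\qquad(r\ge0)
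\]
with the weights $p_j$ gives $\sum_jp_j\log r_j\le0$ and $\big(\sum_jp_jr_j^\rho-1\big)/\rho\le0$, where the value $-\infty$ is allowed. Hence every entry of the second row is at most one, for either sign of $\rho$. So $\widehat x$ solves \eqref{eq:scal}. If $\widehat x$ is a Slater point, then $J=\{1,\dots,m\}$ and the Leontief weights are positive.

If the Slater condition fails, some $y_i$ vanishes on $F$. Indeed, otherwise we could pick for each $j$ a point of $F$ with $y_j>0$, and the average of these points would be a Slater point. Taking for $\alpha$ the $i$-th unit vector gives $h=0$ on $F$, so $\widehat x$ is again a solution.
\end{proof}

The table below lists the eight clauses of the recovery theorem in \cite{lsss}. Each asserts that $\widehat x$ solves \eqref{eq:scal} for some nonzero $\alpha$ of the indicated sign.

\begin{center}
\begin{tabular}{lllll}
Clause & Utility & Hypothesis & Weights & Status\\ \hline
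3.7(i) & Cobb-Douglas & $\widehat x\in W\cap F$, Slater condition & $\alpha\ge0$ & Theorem \ref{th:main}\\
3.13(i) & Leontief & $\widehat x\in P\cap F$, Slater condition & $\alpha\ge0$ & Theorem \ref{th:main}\\
3.13(ii) & Leontief & $\widehat x\in W$ is a Slater point & $\alpha>0$ & Theorem \ref{th:main}\\
3.20(i) & CES, $\rho<0$ & $\widehat x\in W\cap F$, Slater condition & $\alpha\ge0$ & Theorem \ref{th:main}\\
3.21(ii) & CES, $\rho>0$ & $\widehat x\in W$ is a Slater point & $\alpha\ge0$ & Theorem \ref{th:main}\\ \hline
3.7(ii) & Cobb-Douglas & $\widehat x\in P$ is a Slater point & $\alpha>0$ & false\\
3.20(ii) & CES, $\rho<0$ & $\widehat x\in P$ is a Slater point & $\alpha>0$ & false\\
3.21(i) & CES, $\rho>0$ & $\widehat x\in P\cap F$ & $\alpha>0$ & false
\end{tabular}
\end{center}

\subsection{Positive weights}

By Theorem \ref{th:main}, the last three clauses hold with nonnegative weights. Their proofs in \cite{lsss} need positive weights from the weighted sum theorem, and Pareto optimality alone does not provide these. One example refutes all three.

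\begin{example}\label{ex:counter}
Let $K=[-1,1]$, $f(x)=(x^2,-x)^\T$, and $a=(1,1)^\T$. Then $\widehat x=0$ is a Slater point. It is Pareto optimal, being the only minimizer of $f_1$. Since $h(x)=u(1-x^2,1+x)$, we have
\[
h'(0)=\alpha_2\quad\text{for }u_{\rm CD},\qquad
h'(0)=\kappa\alpha_2(\alpha_1+\alpha_2)^{\kappa/\rho-1}\quad\text{for }u_{\rm CES}.
\]
For $\alpha>0$ both numbers are positive. So $\widehat x$ does not solve \eqref{eq:scal}, whatever $\rho$ and $\kappa$ are.
\end{example}

To state the correction, let $G$ be the set of points that minimize $\lambda^\T f$ over $K$ for some $\lambda\in\R^m_{++}$. These are the properly Pareto optimal points \cite{geoffrion}, although we do not use this fact.

\begin{theorem}\label{th:positive}
Assume the Slater condition, and let $u$ be $u_{\rm CD}$ or $u_{\rm CES}$.
\begin{itemize}
\item[(i)] A Slater point $\widehat x$ solves \eqref{eq:scal} for some $\alpha>0$ if and only if $\widehat x\in G$.
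\item[(ii)] For every $\widehat x\in P\cap F$ there are Slater points $x^t$, $t\in(0,1)$, each solving \eqref{eq:scal} for some positive weights, such that $f(x^t)\to f(\widehat x)$ as $t\uparrow1$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\widehat y\triangleq y(\widehat x)$.

(i) If $\widehat x$ minimizes $\lambda^\T f$ over $K$ with $\lambda>0$, then the positive numbers $p_j=\lambda_j\widehat y_j/\lambda^\T\widehat y$ have sum one and satisfy \eqref{eq:mean}. The proof of Theorem \ref{th:main} turns them into positive weights. Conversely, let $\widehat x$ solve \eqref{eq:scal} with $\alpha>0$. For $x\in K$ and small $s>0$, concavity of $y$ and monotonicity of $u$ give
\[
u\big(\widehat y+s(y(x)-\widehat y)\big)\le h\big(\widehat x+s(x-\widehat x)\big)\le u(\widehat y).
\]
Hence $\lambda^\T(y(x)-\widehat y)\le0$ for $\lambda\triangleq\nabla u(\widehat y)>0$, and $\widehat x\in G$.

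(ii) Take $x^t$ from the proof of Lemma \ref{lem:mean}. It is a Slater point because $y(x^t)>t\widehat y\ge0$. It gives equality in \eqref{eq:nash}, so it lies in $G$ with $\lambda_j=1/c_j$, and (i) applies. Every limit point $x'$ of $x^t$ as $t\uparrow1$ lies in $F$ and has $y(x')\ge\widehat y$. Thus $y(x')=\widehat y$ by Pareto optimality, and compactness of $F$ yields $f(x^t)\to f(\widehat x)$.
\end{proof}

\section{Algorithmic convergence}\label{sec:algo}

Here we adopt the hypotheses of \cite[Theorem 4.4]{lsss}, except for local Lipschitz continuity of the gradients. Thus the Slater condition holds, $f$ is continuously differentiable, and $u$ is a monotone utility function with the following two properties. It is a \emph{barrier}: it equals a constant $\overline u$ on $\R^m_+\setminus\R^m_{++}$ and exceeds $\overline u$ on $\R^m_{++}$. On $\R^m_{++}$ it is continuously differentiable and \emph{pseudoconcave}: $u(v')>u(v)$ implies $\nabla u(v)^\T(v'-v)>0$.

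Fix $\tau>0$ and $\gamma,\delta\in(0,1)$. On the open set $\{x:y(x)>0\}=\{x:h(x)>\overline u\}$, define the continuous maps
\[
d(x)\triangleq\operatorname{Proj}_K(x+\tau\nabla h(x))-x,\qquad \sigma(x)\triangleq\nabla h(x)^\T d(x).
\]
Call a stepsize $s>0$ \emph{acceptable} at $x$ if $x+sd(x)\in K$ and $h(x+sd(x))\ge h(x)+\gamma s\sigma(x)$. The scheme starts from a Slater point $x^0$ and sets
\begin{equation}\label{eq:iter}
x^{k+1}=x^k+s_kd(x^k),
\end{equation}
where $s_k$ is the first acceptable number among $b_k,\delta b_k,\delta^2b_k,\dots$ for an initial guess $b_k>0$. If $d(x^k)=0$, the sequence stays at $x^k$. The proof in \cite{lsss} takes the guesses to be bounded away from zero, which is more than we need.

\begin{theorem}\label{th:conv}
If $\sum_kb_k=\infty$, then \eqref{eq:iter} is well defined, all iterates are Slater points, and $h(x^k)\to\max_Kh$. In particular, all limit points of the iterates solve \eqref{eq:scal}.
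\end{theorem}

\begin{proof}
At a Slater point $x$, the projection satisfies
\[
(\tau\nabla h(x)-d(x))^\T(w-x-d(x))\le0\qquad\text{for all }w\in K.
\]
The choice $w=x$ gives $\tau\sigma(x)\ge\|d(x)\|^2$. Moreover, $d(x)=0$ implies that $x$ solves \eqref{eq:scal}. Indeed, a point $w\in K$ with $h(w)>h(x)$ would be a Slater point, and
\[
0\ge\nabla h(x)^\T(w-x)\ge\nabla u(y(x))^\T(y(w)-y(x))>0 .
\]
Here the middle inequality uses concavity of $y$ and $\nabla u\ge0$, and the last one is pseudoconcavity.

Let $C$ be a nonempty compact set of Slater points on which $d\ne0$, so that $\mu\triangleq\min_C\sigma>0$. The function
\[
(x,s)\mapsto\nabla h(x+sd(x))^\T d(x)-\gamma\sigma(x)
\]
is defined and continuous near $C\times\{0\}$, and positive on this set. It is therefore defined and positive on $C\times[0,\overline s]$ for some $\overline s\in(0,1]$. By integration in $s$ and convexity of $K$, every $s\in(0,\overline s]$ is acceptable at every $x\in C$. Consequently,
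\begin{equation}\label{eq:gain}
x^k\in C\quad\Longrightarrow\quad h(x^{k+1})-h(x^k)\ge\gamma\mu\min\{b_k,\delta\overline s\}.
\end{equation}

Taking $C=\{x^k\}$ whenever $d(x^k)\ne0$ shows inductively that the iterates are defined and that $h(x^k)$ is nondecreasing. They remain Slater points because $h(x^k)\ge h(x^0)>\overline u$. Suppose that $\ell\triangleq\lim_kh(x^k)<\max_Kh$. Then $C=\{x\in F:h(x^0)\le h(x)\le\ell\}$ is a compact set of Slater points which contains all iterates and no solution. So \eqref{eq:gain} applies for every $k$. Since $\sum_k\min\{b_k,\delta\overline s\}=\infty$, we get $h(x^k)\to\infty$, a contradiction. The claim on limit points follows from the continuity of $h$ on $F$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abb} K.~J. Arrow, E.~W. Barankin, and D.~Blackwell. Admissible points of convex sets. In \emph{Contributions to the Theory of Games II}, pages 87--91. Princeton University Press, 1953.

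\bibitem{ckkr} Y.-K. Che, J.~Kim, F.~Kojima, and C.~T. Ryan. Characterizing Pareto optima: sequential utilitarian welfare maximization. arXiv:2008.10819, version of August 2020, whose numbering we use. Revised as: ``Near'' weighted utilitarian characterizations of Pareto optima. \emph{Econometrica}, 92:141--165, 2024.

\bibitem{ehrgott} M.~Ehrgott. \emph{Multicriteria Optimization}. Springer, second edition, 2005.

\bibitem{fiacco} A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem{geoffrion} A.~M. Geoffrion. Proper efficiency and the theory of vector maximization. \emph{Journal of Mathematical Analysis and Applications}, 22:618--630, 1968.

\bibitem{kalai} E.~Kalai. Nonsymmetric Nash solutions and replications of 2-person bargaining. \emph{International Journal of Game Theory}, 6:129--133, 1977.

\bibitem{lsss} L.~Lampariello, S.~Sagratella, V.~G. Sasso, and V.~Shikhman. Scalarization via utility functions in multi-objective optimization. arXiv:2401.13831, January 2024.

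\bibitem{mcshane} E.~J. McShane. The Lagrange multiplier rule. \emph{American Mathematical Monthly}, 80:922--925, 1973.

\bibitem{nash} J.~F. Nash. The bargaining problem. \emph{Econometrica}, 18:155--162, 1950.

\bibitem{polak} E.~Polak. \emph{Computational Methods in Optimization: A Unified Approach}. Academic Press, 1971.

\bibitem{sato} K.~Sato. Projected-gradient analysis for open-domain convex optimization under boundary blow-up: application to controllability scoring. arXiv:2607.23674, 2026.

\bibitem{weitzman} M.~L. Weitzman. An `economics proof' of the supporting hyperplane theorem. \emph{Economics Letters}, 68:1--6, 2000.

\bibitem{zamani} M.~Zamani and M.~Soleimani-damaneh. Proper efficiency, scalarization and transformation in multi-objective optimization: unified approaches. \emph{Optimization}, 71:753--774, 2022.

\end{thebibliography}

\end{document}
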